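# When Can Specialization in Knowledge Sharing Be Predicted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the perishable public goods game of Ramachandran and Chaintreau, identical users search for content that expires after a shelf life $\tau$ and share it with their neighbors. Short-lived content is known to give a unique equilibrium. Long-lived content has been proposed as a reason why participation is hard to forecast.

This paper locates the boundary between the two regimes and proves that it is computational. For each $\Delta>1$ we give a critical shelf life $\tau_c(\Delta)$ in closed form. Up to $\tau_c$, every network of spectral radius at most $\Delta$ has a unique equilibrium, and best responses converge to it. Above $\tau_c$, for any fixed rational parameters, prediction is PSPACE-hard on weighted undirected $\Delta$-regular networks. The hard question is whether a small deviation from equal efforts stays small or ends in a constant gap between two users. For large integer $\Delta$, the same hardness holds on simple unweighted graphs, from $\tau_c$ up to a shelf life exponential in a power of $\Delta$.

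## 1 Introduction

A minority of users brings most of the original content into a social network, and it is difficult to say in advance who they will be. Ramachandran and Chaintreau [18] linked this concentration to the shelf life of the content, and modeled news as a perishable public good. They proved that the equilibrium is unique when the shelf life is below a bound set by the lowest eigenvalue of the network. For long shelf lives, they showed that identical users on a regular graph can settle on unequal efforts. They suggested that this *specialization* helps explain why participation resists prediction.

Two questions follow. At what shelf life does the predictable regime end? Beyond that point, is prediction really hard, or are there merely several equilibria? The second question is not about finding an equilibrium, since a regular graph has one in closed form. It is about what the users will go on to do.

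For the cost function $y^{\alpha+1}/(\alpha+1)$, both questions are answered by the number

$$
\tau_c(\Delta)=\left(\frac{\alpha}{\Delta-1}\,\exp\frac{\Delta+1}{\Delta-1}\right)^{\alpha/(\alpha+1)} .
$$

With quadratic costs it is about $\sqrt{e/\Delta}$ for large $\Delta$. The contributions are the following.

1. For $\tau\le\tau_c(\Delta)$, every network of spectral radius at most $\Delta$, directed or not, has a unique equilibrium that attracts the best-response dynamics. If $\tau<\tau_c$ and all degrees are at most $\Delta$, the convergence rate is independent of the size of the network. Uniqueness can fail at every larger shelf life (Section 3).

2. For fixed rational $\alpha$, $\Delta$ and $\tau>\tau_c(\Delta)$, predicting specialization on weighted undirected $\Delta$-regular networks is PSPACE-hard. In the hard instances all users start almost equal, and the answer does not depend on the order in which they revise within each round (Section 4).

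3. When $\Delta$ is a large integer, weights are not needed. The hardness holds on simple $\Delta$-regular graphs for every rational $\tau>\tau_c(\Delta)$ with $\tau^{(\alpha+1)/\alpha}\le\alpha\exp(\Delta^{1/6})$ (Section 5).

As far as we know, these are the first exact threshold and the first hardness theorem for this game. The third result uses the model of [18] unchanged: one utility function, one shelf life and equal ties. The computation has to be encoded in the shape of the graph.

## 2 Perishable public goods model

### 2.1 Best Response

A *network* is a matrix $A\in[0,1]^{n\times n}$ with zero diagonal. The tie $A_{ij}$ is the probability that user $i$ sees an item found by user $j$. Degrees are row sums. The network is *undirected* if $A$ is symmetric, and a *simple graph* if, in addition, all ties are $0$ or $1$.

User $i$ chooses a search rate $y_i\ge0$ and receives

$$
1-e^{-\tau(y_i+(Ay)_i)}-\frac{y_i^{\alpha+1}}{\alpha+1}.
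$$

We measure effort by $x_i=\tau y_i/\alpha$ and shelf life by $T=\tau^{(\alpha+1)/\alpha}/\alpha$. The first-order condition becomes

$$
\log x_i+x_i+(Ax)_i=\log T. \tag{1}
$$

The best response is therefore $\Phi(x)_i=W(Te^{-(Ax)_i})$, where $W$ is the Lambert function. It is decreasing and at most $\bar x=W(T)$, so we restrict profiles to $[0,\bar x]^n$. With $b=1/(\Delta-1)$, the critical shelf life corresponds to $T_c=be^{1+2b}$.

The *dynamics* proceed in rounds. In each round the users, one at a time and once each, switch to their best responses. The order is arbitrary and may change between rounds.

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $T$.

### 2.2 Nash Equilibrium

On an undirected network, (1) says that the equilibria are the critical points of the *energy*

$$
E(x)=\sum_i\Big(x_i\log\frac{x_i}{T}-x_i+\frac{x_i^2}{2}\Big)+\frac12x^{\top}Ax .
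$$

A $\Delta$-regular network has the symmetric equilibrium $a\mathbf 1$, where $\log a+(1+\Delta)a=\log T$. Put

$$
\rho=1+1/a,\qquad H=\rho I+A .
$$

Then $\tau>\tau_c(\Delta)$ if and only if $\rho<\Delta$. Around the symmetric equilibrium,

$$
E(a\mathbf 1+\xi)-E(a\mathbf 1)=\tfrac12\xi^{\top}H\xi+\sum_if(\xi_i),\qquad f(s)=-\frac{s^3}{6a^2}+\frac{s^4}{12a^3}+O(s^5), \tag{2}
$$

where $f$ is analytic for $|s|<a$.

**Lemma 1.** *Run the dynamics on an undirected $\Delta$-regular network from a profile in $[a/2,\bar x]^n$. The energy is nonincreasing along the segment traversed by each revision. If a round leads from $x$ to $x'$, then*

$$
E(x)-E(x')\ge\tfrac12|x'-x|^2\quad\text{and}\quad|\nabla E(x)|\le C|x'-x| .
$$

*Every limit point is an equilibrium.*

*Proof.* A revision minimizes $E$ in one coordinate, and $\partial_i^2E\ge1$. This gives the monotonicity and the first inequality.

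Just after $i$ revises, $\partial_iE=0$, and each coordinate $j$ is within $|x_j'-x_j|$ of $x_j$. Efforts stay above a positive constant, so the Hessian of $E$ is bounded entrywise by $CI+A$. This gives the second inequality. Since $E$ is bounded below, the steps and the gradients tend to zero. ∎

## 3 Equilibrium for Short-Lived Content

### 3.1 Two Inequalities

The condition of [18] uses the steepest slope of the best response. That slope occurs only for a user who receives nothing from her neighbors. We instead average along a random walk, using the following estimates.

**Lemma 2.**

*(a) Let $0<p<q$ and $L=(q-p)/\log(q/p)$. Then $p+q>2L$ and $\log q+p/L\ge1+\log L$.*

*(b) For $0<L\le3b$,*

$$
h(L):=(1+2b)(1+L)\log\frac{1+1/L}{\Delta}+\log\frac Lb+2(L-b)\ \ge\ 0 .
$$

*Proof.* (a) If $U$ is uniform on $[p,q]$, then $\mathbb E[1/U]=1/L$ and $\mathbb E\log U=\log q+p/L-1$. Both claims follow from Jensen's inequality.

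(b) We have $h(b)=h'(b)=0$ and $h''(L)=(2b-L)/(L^2(1+L))$. So $h'\le0$ on $(0,b]$. For $b\le L\le3b$, the factor $1/(s^2(1+s))$ is decreasing, and hence

$$
h'(L)\ge\frac1{4b^2(1+2b)}\int_b^L(2b-s)\,ds\ge0 .\qquad∎
$$

### 3.2 The Exact Condition for a Unique Nash Equilibrium

**Theorem 3 (The Critical Shelf Life).** *Let $\Delta>1$.*

*(a) If $\tau\le\tau_c(\Delta)$, every network of spectral radius at most $\Delta$ has a unique equilibrium, and the dynamics converge to it from every start.*

*(b) If $\tau<\tau_c(\Delta)$ and all degrees are at most $\Delta$, then after $K$ rounds every effort is within $Ce^{-cK}$ of its equilibrium value.*

*(c) If $\tau>\tau_c(\Delta)$, some undirected $\Delta$-regular network has several equilibria. For integer $\Delta$, the graph $K_{\Delta,\Delta}$ is one.*

*Proof.* Suppose $\gamma=\log(T_c/T)\ge0$. Then $\bar x\le3b$, because $3be^{3b}>T_c$.

Take any box $[p^0,q^0]\subseteq[0,\bar x]^n$, and define $p^k=\Phi(q^{k-1})$, $q^k=\Phi(p^{k-1})$ and $d^k=q^k-p^k$. By (1), coordinatewise,

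$$
Ap^{k-1}=\log T-\log q^k-q^k,\qquad Ad^{k-1}=d^k+\log(q^k/p^k). \tag{3}
$$

Suppose $d^K_i>0$. Define a backward walk by $I_K=i$ and

$$
\Pr(I_{k-1}=j\mid I_k=u)=\frac{A_{uj}d^{k-1}_j}{(Ad^{k-1})_u}.
$$

The walk visits only intervals of positive length. Write $[p,q]$ for the interval of $I_k$ at time $k$, and put $g_k=p/(q-p)$. For $k\ge1$, let $L_k$ be the mean $L$ of Lemma 2, and put $e_k=p+q-2L_k>0$.

By (3), the probability of a path is the product of its ties, multiplied by $(d^0_{I_0}/d^K_i)\prod_k(1+1/L_k)^{-1}$. Summing the products of ties over paths and applying Jensen's inequality gives

$$
\mathbb E\sum_{k=1}^K\log(1+1/L_k)\le\log(A^K\mathbf 1)_i+\log\frac{\bar x}{d^K_i}. \tag{4}
$$

Let $\Theta(g)=(1+g)\log(1+g)-g\log g$. This function is nonnegative and concave, and $\Theta'(g_k)=\log(q/p)$. At $u=I_k$ we have

$$
(Ap^{k-1})_u\ge(Ad^{k-1})_u\,\mathbb E[g_{k-1}\mid I_k]=(1+L_k)\,\Theta'(g_k)\,\mathbb E[g_{k-1}\mid I_k].
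$$

Using concavity, then (3), then the two parts of Lemma 2,

$$
\begin{aligned}
\mathbb E[\Theta(g_{k-1})-\Theta(g_k)\mid I_k]
&\le\frac{\log T-\log q-q}{1+L_k}-\frac p{L_k}\\
&\le-\frac{\gamma+e_k+\log(L_k/b)+2(L_k-b)}{1+L_k}\\
&\le-\frac{\gamma+e_k}{1+3b}+(1+2b)\log\frac{1+1/L_k}{\Delta}.
\end{aligned}
$$

Sum over $k$. By (4) and the bound $\Theta(g_K)\le1+\log(\bar x/d_i^K)$,

$$
\frac1{1+3b}\sum_{k=1}^K(\gamma+\mathbb Ee_k)\le1+(2+2b)\log\frac{\bar x}{d^K_i}+(1+2b)\log\frac{(A^K\mathbf 1)_i}{\Delta^K}. \tag{5}
$$

Now start from the box $[0,\bar x]^n$. The boxes are then nested and contain every equilibrium. The $K$th box also contains the profile after $K$ rounds. Under the assumptions of (b), the last term of (5) is nonpositive, so $d_i^K\le Ce^{-cK}$.

For (a), apply (5) to the limiting box, which is a constant solution of the recursion. If it is not a point, the $e_k$ take finitely many positive values, so the left side grows linearly in $K$. The spectral radius bound makes the right side at most $o(K)$. Hence the limiting box is a single point, which is fixed by $\Phi$.

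For (c), take a complete bipartite network with equal ties and degree $\Delta$. Its Hessian $H$ has the eigenvalue $\rho-\Delta<0$. The global minimizer of $E$ is therefore an equilibrium different from $a\mathbf 1$. ∎

On bipartite graphs of spectral radius $\Delta$, the bound of [18] is $T<be^b$, so Theorem 3 extends it by the factor $e^{1+b}$. On an individual graph far from bipartite, the lowest-eigenvalue bound can be the stronger one.

## 4 Can specialization be predicted?

**Theorem 4 (Longer-Lived Content Is Hard to Predict).** *Fix rational numbers $\alpha>0$, $\Delta>1$ and $\tau>\tau_c(\Delta)$. There is a constant $r>0$ for which the following promise problem is PSPACE-hard.*

*The input is an undirected $\Delta$-regular network with $n>2/r$ users and rational ties, and a rational starting profile within $1/n$ of $a$ in every coordinate. The task is to distinguish two cases.*

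- ***Balance.** For all orders of revision, every effort stays within $1/n$ of $a$ forever.*
- ***Specialization.** For all orders of revision, every limit point is an equilibrium in which some two efforts differ by at least $r$.*

*Moreover, there is an absolute constant $\Delta_0$ such that, if $\Delta\ge\Delta_0$ is an integer and $T\le\exp(\Delta^{1/6})$, the problem is PSPACE-hard on simple graphs.*

The proof has two ingredients. The first is a polynomial with a long valley that follows a computation. The valley either is blocked or ends at a cliff. The second is a regular network whose energy contains a very small copy of this polynomial.

### 4.1 A Landscape That Computes

A *landscape* is a rational polynomial

$$
F(z,t)=\sum_ic_iz_i^4-t^4+Q(z,t)+F(0),
$$

where every $c_i$ is positive and $Q$ is a quadratic form. We call a quantity *moderate* if it is at most $2^{\mathrm{poly}}$ in the input size. Parameters described as small or large are chosen in the order in which they appear, and have polynomially many bits.

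**Lemma 5.** *Fix a language in PSPACE and a constant $t_1\ge5$. From an instance one can compute, in polynomial time, a landscape $F$, numbers $R$ and $0<\delta\le0.01$, and a point $P_0$ with $t=0$ and $F(P_0)\le1.01$. There is a compact set $\mathcal U$, contained in the ball of radius $R$ and containing the $\delta$-ball about $P_0$, with the following properties.*

*(L1) For a no-instance, $F\ge1.05$ on $\partial\mathcal U$.*

*(L2) For a yes-instance, $F\ge1.05$ on $\partial\mathcal U\setminus\{t=t_1\}$, and $|\nabla F|>\delta$ on $\mathcal U\cap\{F\le2\}$.*

*(L3) At every point of space, $|\partial_tF|\le1$ implies $F\ge-2$. Also, $F\le2$ and $t\ge2$ imply $\partial_tF\le-2$.*

*Proof.* **Step 1: a reversible computation.** Computing the $N$th iterate of a reversible circuit on a given input, with $N$ in binary, is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$ under many-one reductions [7, Observation 9 and Theorem 3]; see also [14]. So the answer to our instance is a polynomial-time function of such an iterate.

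Append gates that do the following on each iteration. They increment a counter, evaluate that function on scratch bits, flip a *flag* if the counter equals $N$ and the answer is no, and erase the scratch bits. We may assume that each gate flips one bit, conditional on a conjunction of literals of other bits.

Let the circuit have $h$ gates. Apply them cyclically, one per unit of time, both forward and backward from time $0$. Put $s_0=hN$ and $s_1=100s_0$. Write bits as $\pm1$, and let the flag be bit $1$, initially $+1$. Make the counter long enough that it never repeats a value over the iterations with $|s|\le2t_1^2s_1$. For a yes-instance the flag is $+1$ throughout this range. For a no-instance it is $-1$ at time $s_0$.

**Step 2: a curve that performs it.** For $0\le p<h$, let gate $p$ have target $j_p$. Its condition is a product $\Pi_p(\zeta)$ of factors $(1\pm\zeta_k)/2$. Put $\beta_p(s)=e^{2\pi is}-1$ if $\lfloor s\rfloor\equiv p\pmod h$, and $\beta_p(s)=0$ otherwise. Consider the complex equations

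$$
\zeta_j^2=1+\sum_{p:\,j_p=j}\beta_p(s)\,\Pi_p(\zeta). \tag{6}
$$

They have a continuous solution that equals the state of the computation at integer times. When a gate's condition holds, the square of its target goes once around the unit circle, so the target changes sign. All other bits stay fixed.

Along this solution, the Jacobian in $\zeta$ is $2\operatorname{diag}(\zeta)$ plus off-diagonal entries of modulus at most one in a single row. Its inverse is polynomially bounded. So are the second derivatives, in a neighborhood of inverse-polynomial radius. By the contraction principle, we may change the $\beta_p$ by a small inverse-polynomial amount and keep a continuous solution within $0.1$ of the old one. Its inverse Jacobian remains polynomially bounded.

Replace each $\beta_p$ by a Fejér sum of polynomial degree in $e^{2\pi is/h}$ and its conjugate. Replace this exponential by $(1+2\pi is/(h2^k))^{2^k}$, with $k$ polynomially large, and round the constants to rationals. These approximations are uniform over our range of $s$.

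Both sides of (6) are now computed from $s$ and the real and imaginary parts of $\zeta$ by polynomially many affine and squaring steps. Products are obtained by polarization. Introduce one unknown and one defining equation for each step. This gives a square real system $\Psi(s,y)=0$, in which each component is affine, or is the square of a variable minus an affine function. Let $y_1=\operatorname{Re}\zeta_1$.

The system has a continuous solution curve $\gamma(s)$ of moderate size. The Jacobian of the step equations in the step unknowns is triangular with diagonal entries $\pm1$. Its Schur complement is the real Jacobian of the perturbed equations (6). Since $\Psi$ is quadratic, there are a moderate $\Lambda\ge1$ and a small $r_0\le0.1$ such that

$$
\|(\partial_y\Psi)^{-1}\|\le\Lambda\quad\text{and}\quad|\Psi(s,y)|\ge|y-\gamma(s)|/\Lambda\qquad\text{whenever }|y-\gamma(s)|\le r_0 . \tag{7}
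$$

The contraction also computes $\gamma(0)$ to polynomially many bits.

**Step 3: a valley around the curve.** Put $\sigma=s/s_1$ and take $K\ge100t_1^4\Lambda^2/r_0^2$. With a new variable $\omega$ and a vector $v$ of auxiliary variables, define

$$
G=K\big(|\Psi|^2+(\omega^2-y_1)^2\big),\qquad\psi=(t-\sigma)^2+(\sigma-1)^2-t^4,\qquad F_0=G+\psi+|v|^2 .
$$

Let $\mathcal U$ be given by

$$
-\tfrac12\le t\le t_1,\quad|\sigma|\le2t_1^2,\quad|y-\gamma(s)|\le r_0,\quad|\omega|\le2,\quad|v|\le2t_1^2 .
$$

For a no-instance, add the constraints $s\le s_0$ and $t\le\frac12$. Let $P_0$ have $s=t=0$ and $v=0$, with $(y,\omega)$ a close rational approximation to $(\gamma(0),\sqrt{\gamma_1(0)})$. Then $F_0(P_0)$ is as close to $1$ as we wish.

On $\mathcal U$ we have $\psi\ge(\sigma-1)^2-t_1^4$. Together with (7), this gives $F_0\ge2$ on the faces defined by $|\sigma|$, $y$, $\omega$ and $v$. On the face $t=-\frac12$, we have $\psi\ge\frac12(t-1)^2-t^4=17/16$.

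A no-instance has two more faces. At $s=s_0$ we have $y_1\le-0.8$, so $G\ge0.64K$. At $t=\frac12$ we have $\sigma\le0.01$, so $\psi\ge1.15$.

For a yes-instance, $y_1\ge0.8$ on $\mathcal U$. Hence $|\omega|\ge\frac12$ wherever $F_0\le3$. At such a point choose the direction with $\dot t=1$, $\dot\sigma=\frac12$ and $\dot v=0$ along which $\Psi$ and $\omega^2-y_1$ are stationary. By (7), it exists and has moderate length. The derivative of $F_0$ in this direction is $t-1-4t^3\le-\frac12$.

Thus $F_0$ satisfies (L1) and (L2) with room to spare. These properties survive a small $C^1$ perturbation and an affine change of coordinates of moderate distortion.

**Step 4: the required form.** The function $G+(\sigma-1)^2$ of $z=(s,y,\omega)$ is a cubic polynomial plus nonnegative multiples of fourth powers of variables. By polarization it equals $\sum_kp_k(\ell_k(z))$. Here the $\ell_k$ are linear forms, beginning with the coordinates. Each $p_k$ has degree at most four and a nonnegative quartic coefficient.

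Introduce a variable $u_k$ for each form, identifying the first ones with $z$. For small $\eta$ and large $K_1$, put

$$
G_1(u)=\sum_k\big(p_k(u_k)+\eta u_k^4\big)+K_1\sum_k(u_k-\ell_k(z))^2 .
$$

The first sum is nonnegative on the subspace $\{u_k=\ell_k(z)\text{ for all }k\}$, and also outside a ball of moderate radius. Inside that ball it has a moderate Lipschitz constant. So $G_1\ge-\frac12$ everywhere once $K_1$ is large.

Translating each variable removes its cubic term. We obtain $G_1=\sum_kc_k\hat u_k^4+q(\hat u)$, with $c_k>0$ and $q$ of degree at most two. Homogenize $q$ and $\sigma$ with one more variable $u_0$, obtaining a quadratic form $\hat q$ and a linear form $\hat\sigma$. Put

$$
G_2=\sum_kc_k\hat u_k^4+\hat q(\hat u,u_0)+K_2(u_0^2-1)^2,\qquad F=G_2+(t-\hat\sigma)^2-t^4 .
$$

This is a landscape. The preceding argument, applied to the hyperplanes $u_0=\pm1$, gives $G_2\ge-1$ everywhere for large $K_2$.

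Take $v_k=\sqrt{K_1}\,(u_k-\ell_k(z))$ for the added forms, and $v_0=2\sqrt{K_2}\,(u_0-1)$. In the coordinates $(z,v,t)$, the difference $F-F_0$ is as small as we wish in $C^1(\mathcal U)$. This gives (L1) and (L2) for suitable $R$ and $\delta$.

Finally, $\partial_tF=2(t-\hat\sigma)-4t^3$. If $|\partial_tF|\le1$, then $(t-\hat\sigma)^2-t^4\ge-1$, as one sees by treating $|t|\le1$ and $|t|\ge1$ separately. If $F\le2$ and $t\ge2$, then $\partial_tF\le2\sqrt{3+t^4}-4t^3\le-2$. This proves (L3). ∎

### 4.2 Proof of Hardness

The next lemma is proved in Section 5.

**Lemma 6.** *Under either set of assumptions in Theorem 4, there are constants $r,c,C>0$ with the following property. Given a landscape $F$ and numbers $R,\delta>0$, one can construct in polynomial time a network of the required kind and a small $\varepsilon>0$. Write*

$$
\mathcal B=\{x:\|x-a\mathbf 1\|_\infty\le r\},\qquad\hat E=F(0)+\varepsilon^{-4}\big(E-E(a\mathbf 1)\big).
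$$

*Then $\mathcal B\subseteq[a/2,\bar x]^n$, and there is an affine map $\pi(x)=(z(x),t(x))$ such that:*

*(R1) If $x\in\mathcal B$ and $|\pi(x)|\le R$, then $\hat E(x)\ge F(\pi(x))-\delta$. If also $\hat E(x)\le2$, then $\|x-a\mathbf 1\|_\infty\le1/n<r/2$.*

*(R2) If $x\in\mathcal B$ and $|\pi(x)|\le R$, then $|\nabla E(x)|\ge c\varepsilon^3(|\partial_tF(\pi(x))|-\delta)$. For all $x,x'$, we have $|t(x')-t(x)|\le C|x'-x|/\varepsilon$.*

*(R3) Every equilibrium $x\in\mathcal B$ satisfies $|\nabla F(\pi(x))|\le\delta$ and $|\hat E(x)-F(\pi(x))|\le\delta$.*

*(R4) Given a rational point $P$ with $|P|\le R$, one can compute in polynomial time a rational $x\in\mathcal B$ with $|\pi(x)-P|\le\delta$ and $\hat E(x)\le F(P)+\delta$.*

*Proof of Theorem 4.* Apply Lemma 5 with a large constant $t_1$, and then Lemma 6. Start from the profile that (R4) provides for $P_0$. Fix any orders of revision, and join successive profiles by segments.

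By Lemma 1, $\hat E\le1.02$ along this path. While $x\in\mathcal B$ and $\pi(x)\in\mathcal U$, property (R1) gives $F(\pi(x))\le1.03$ and keeps $x$ within $1/n$ of $a\mathbf 1$. So the path can leave this region only at a point of $\partial\mathcal U$ where $F\le1.03$. For a no-instance there is no such point, and Balance holds.

Consider a yes-instance. If the path stayed in the region, it would have a limit point there. That point would be an equilibrium, contradicting (R3) and (L2). So the path reaches the face $t=t_1$.

We claim that $\hat E$ eventually falls below $-3$. Suppose not. By Lemma 1, each round moves $x$ by at most $\sqrt{10}\,\varepsilon^2$, and hence moves $t$ by less than $1$. Consider the rounds that begin with $t\ge2$, before the path first reaches $t_1$. Their displacements $|t(x')-t(x)|$ sum to at least $t_1-4$. In each of them, Lemma 1, (R2) and (L3) give

$$
E(x)-E(x')\ge c\,|\nabla E(x)|\,|x'-x|\ge c'\varepsilon^4|t(x')-t(x)| .
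$$

The constant $c'$ depends only on $\Delta$ and $T$. Choosing $t_1>4+5/c'$ gives a contradiction.

By (R3) and (L3), every equilibrium in $\mathcal B$ has $\hat E\ge-2-\delta$. Hence every limit point $x$ lies outside $\mathcal B$. Since $\Phi$ is decreasing and fixes $a\mathbf 1$, any equilibrium satisfies $\min_ix_i\le a\le\max_ix_i$. Therefore $\max_ix_i-\min_ix_i\ge r$. ∎

## 5 Specialization and Graph Structure

This section proves Lemma 6. Each variable of the landscape becomes a group of users on the verge of specializing.

A *mirror* is an automorphism of order two. Vectors are *even* or *odd* with respect to it. A *cell* is a finite or infinite $\Delta$-regular undirected network with a mirror, such that $H\succeq0$ on $\ell^2$ and zero is a simple isolated eigenvalue with an odd eigenvector $w$.

Substitute $\xi=dw+d^2y$ in (2) and minimize over even $y$. The leading term is $\kappa d^4$, where

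$$
\kappa=\frac1{12a^3}\sum_uw_u^4-\frac1{8a^4}\langle w^2,H^{-1}w^2\rangle \tag{8}
$$

and $w^2$ is the coordinatewise square. We construct one cell with $\kappa>0$ and one with $\kappa<0$. Each has a finite, mirror-invariant *core*. Both depend only on $\Delta$ and $T$.

We then *wire* copies of these cells. The input is a rational symmetric matrix $S$, a tolerance $\eta$, and a small $\varepsilon$. The output is a finite $\Delta$-regular network with a mirror, together with odd vectors $\tilde w_i$. Each $\tilde w_i$ equals $w_i$ on the $i$th core and vanishes on the other cores, and

$$
|H\tilde w_i|\le\varepsilon^{3/2},\qquad\big|\tfrac12\tilde w_i^{\top}H\tilde w_j-\varepsilon^2S_{ij}\big|\le\eta\varepsilon^2 . \tag{9}
$$

### 5.1 Weighted Networks

Take $k$ users in two classes, and let

$$
B=\frac\Delta k\mathbf 1\mathbf 1^{\top}-\rho\,\frac{\chi\chi^{\top}}{|\chi|^2}.
$$

In the *balanced* block, $\chi=\pm1$ on two classes of size $j$. In the *lopsided* block, $\chi=j+1$ on $j$ users and $\chi=-j$ on $j+1$ users. Since $\rho<\Delta$, all entries lie in $(0,\frac14)$ when $j$ is large.

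We allow diagonal entries for now and remove them at the end. In a class of size $k'$, delete the diagonal and multiply the other within-class entries by $k'/(k'-1)$. This preserves the action on vectors that are constant on classes. On their orthogonal complement it gives $H\succeq(\rho-1)I\succ0$.

The balanced block is a cell with $w=\chi$. Here $H^{-1}w^2=\mathbf 1/(\rho+\Delta)$, and $a(\rho+\Delta)>2$, so $\kappa>0$.

For the second cell, take two lopsided blocks exchanged by the mirror. Add to their matrix

$$
\gamma\big[(\chi_1+\chi_2)(\chi_1+\chi_2)^{\top}-2(j+1)^2(\mathbf 1_1-\mathbf 1_2)(\mathbf 1_1-\mathbf 1_2)^{\top}\big].
$$

For small rational $\gamma>0$, all entries are positive and the degrees are unchanged. The result is a cell with $w=\chi_1-\chi_2$. The even eigenvector $\chi_1+\chi_2$ of $H$ has an eigenvalue of order $\gamma$. It is not orthogonal to $w^2$, because $\sum\chi^3\ne0$. So $\kappa<0$ for small $\gamma$.

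In both cells, every user belongs to the core. Let $m_i$ be the averaging vector of cell $i$. To wire the cells, add

$$
2\varepsilon^2\sum_{i,l}S_{il}\frac{w_iw_l^{\top}}{|w_i|^2|w_l|^2}-M\varepsilon^2\sum_{i<l}(m_i-m_l)(m_i-m_l)^{\top}.
$$

A moderate $M$ makes all new ties nonnegative. Also replace $\rho$ in $B$ by a rational number within $\varepsilon^3$ of it. Degrees and the mirror are preserved, and (9) holds with $\tilde w_i=w_i$.

### 5.2 Trees of Cliques

We turn to simple graphs. The assumption $T\le\exp(\Delta^{1/6})$ gives $(1+\Delta)a=W((1+\Delta)T)\le2\Delta^{1/6}$. Therefore

$$
\tfrac12\Delta^{5/6}\le\rho<\Delta . \tag{10}
$$

For an edge $e=uv$, put $s_e=(\xi_u+\xi_v)/\sqrt2$ and $\tilde s_e=(\xi_u-\xi_v)/\sqrt2$. A *switch* replaces two disjoint edges $e=uv$ and $e'=u'v'$ by $uu'$ and $vv'$. It preserves degrees and changes $\xi^{\top}H\xi$ by

$$
-(s_e-s_{e'})^2+(\tilde s_e+\tilde s_{e'})^2 .
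$$

In a clique $K_{\Delta+1}$, mark three disjoint edges as one *upper* and two *lower sockets*. A *tree* is a finite or infinite rooted tree of such cliques, in which each child's upper socket is switched with a lower socket of its parent. On a tree, $H\succeq(\rho-3)I$.

Let $g$ be the diagonal entry of $H^{-1}$ in the direction $s_e$ of the root's upper socket. Call $\nu=1/(1-g)=1+O(1/\rho)$ the *load* of the tree, and give the empty tree load $0$. Switch this socket with an outside edge $e'$, and minimize the quadratic form over the tree. The effect is to add

$$
-\nu s_{e'}^2+(1-1/\rho)\,\tilde s_{e'}^{\,2} \tag{11}
$$

to the outside form. At the minimum, $s_e=-(\nu-1)s_{e'}$.

Suppose the subtrees of the root have loads $\nu_1,\nu_2$. A clique has the form $(\rho-1)|\xi|^2+(\sum\xi)^2$, and its variables $\tilde s$ decouple from the others. The Sherman–Morrison formula gives

$$
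g=\frac1{\rho-1}-\frac2{(\rho-1)^2Z},\qquad Z=1+\frac{\Delta-3}{\rho-1}+\sum_{i=1,2}\frac2{\rho-1-\nu_i}.
$$

Write the resulting recursion as $\nu=\Gamma(\nu_1,\nu_2)$. At the minimum, the $i$th lower socket has $s=\theta_is_{e'}$, where

$$
\theta_i=\frac{2\nu}{(\rho-1)(\rho-1-\nu_i)Z},\qquad\partial_i\Gamma=\theta_i^2 . \tag{12}
$$

Put $\vartheta=4/(\rho(\rho+\Delta))^2$. For large $\Delta$, both partial derivatives lie in $[\vartheta/1.1,\,1.1\vartheta]$ on $[0,2]^2$.

A *tooth* is an infinite unbranched path of cliques. A *side tree* is a nonempty finite tree with one tooth attached. A *comb* is an infinite path of cliques, each carrying a side tree. Combs will take the place of real weights.

**Lemma 7.** *There are a nondegenerate interval $J$ and a finite list of side trees such that every $\nu\in J$ is the load of a comb built from the list. If $\nu$ is computable in polynomial time, the first $k$ side trees can be found in time polynomial in $k$.*

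*Proof.* Deleting a subtree rooted at depth $\ell$ lowers the load by between $(\vartheta/1.1)^\ell$ and $2(1.1\vartheta)^\ell$. Start from the full binary tree, and choose a target at most $2(1.1\vartheta)^{\ell_0}$ below its load. For $\ell=\ell_0+1,\ell_0+2,\dots$, delete subtrees at depth $\ell$ as long as the load stays at least the target.

Inductively, the excess after stage $\ell$ is at most $2(1.1\vartheta)^\ell$, and that stage makes at most $2\cdot1.21^\ell/\vartheta$ deletions. For large $\ell_0$, the deleted fractions of the levels sum to less than $\frac12$, so subtrees never run out. Thus the loads of trees fill an interval $J_0$. Truncating deeply and attaching a tooth shows that the loads of side trees are dense in $J_0$.

Let $\nu^\circ$ be the fixed point of $\Gamma(\nu_0,\cdot)$, where $\nu_0$ is the midpoint of $J_0$. Let $J\subseteq\Gamma(J_0,\nu^\circ)$ be a compact interval centered at $\nu^\circ$. As $\nu'$ ranges over the loads of side trees, the open intervals $\Gamma(\nu',\operatorname{int}J)$ cover $J$. Take a finite subcover.

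Given $\nu\in J$, choose a side tree with $\nu=\Gamma(\nu',\nu'')$ and $\nu''\in J$, and repeat with $\nu''$. Since $\Gamma$ contracts, the resulting comb has load $\nu$. The cover has a positive Lebesgue number, so the $k$th choice needs only $O(k)$ bits of precision. ∎

### 5.3 Cells in Simple Graphs

**Lemma 8.** *Under (10), with $\Delta$ large, there are simple cells with $\kappa>0$ and with $\kappa<0$. Each consists of a finite core with combs attached.*

*Proof.* We fix $\Delta$ and $\rho$, and take a large even $N$. In this proof, the constants in $O(\cdot)$ are absolute.

**The core.** Let $j\ge0$ be the largest integer with $\Delta-2j>\rho$. Then $\lambda_0=\rho-\Delta+2j$ lies in $[-2,0)$.

Friedman's theorem [11] states that, for fixed $k\ge3$, a union of $k$ random perfect matchings has all nontrivial eigenvalues at most $2\sqrt{k-1}+o(1)$ in absolute value, with probability tending to one. The matchings are edge-disjoint with probability bounded away from zero. So we can fix $\Delta$ disjoint perfect matchings on $N$ points such that their union, and the union of the first $j$, have nontrivial eigenvalues at most $3\sqrt\Delta$ in absolute value.

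Make two copies $u^+,u^-$ of each point. An edge $uv$ of the first $j$ matchings gives the edges $u^+v^+,u^-v^-$. Every other edge gives $u^+v^-,u^-v^+$. Let $\chi(u^\pm)=\pm1$, and let $H_0$ be $\rho I$ plus the adjacency matrix. Then $H_0\chi=\lambda_0\chi$.

Remove from the adjacency matrix its components along $\mathbf 1$ and $\chi$. The remainder has $\ell^2$ norm at most $9\sqrt\Delta$ and $\ell^\infty$ norm at most $3\Delta$. By Riesz–Thorin, its $\ell^4$ norm is $O(\Delta^{3/4})$, which is much smaller than $\rho$. So, for $\lambda=O(1)$, the inverse of $H_0-\lambda I$ on $\chi^\perp$ has norm $O(1/\rho)$ in both $\ell^2$ and $\ell^4$.

**Tuning.** List the edges of the next three matchings, and take the first $M\le3N/2$. For each such edge $uv$, switch its two copies into $u^+v^+$ and $u^-v^-$. Attach a comb of load $\nu\in J$ to both new edges in the *two-sided* version, and only to $u^+v^+$ in the *one-sided* version.

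By (11), eliminating the combs leaves a matrix $H_0+P$. The perturbation $P$ has bounded absolute row sums and $O(M)$ nonzero entries. The least eigenvalue $\lambda$ is $O(1)$, and all the others exceed $\rho/2$.

Write its eigenvector as $w=\chi+y$ with $y\perp\chi$. Projecting the eigenvalue equation onto $\chi^\perp$ gives

$$
\|y\|_p=O(M^{1/p}/\rho),\qquad p=2,4. \tag{13}
$$

In particular, $\|w\|_\infty=O(N^{1/4})$. Three consequences follow.

- Pairing the eigenvalue equation with $\chi$ gives $\lambda=\lambda_0+(k+O(1/\rho))M/N$, where $k=2$ in the two-sided version and $k=3$ in the one-sided version.
- A bounded change in $O(1)$ entries of $P$ changes $\lambda$ by $O(N^{-1/2})$. To see this, use each eigenvector as a trial vector for the other matrix.
- For $M>0$, we have $\partial\lambda/\partial\nu=-\sum_es_e(w)^2/|w|^2\le-M/(2N)$. The sum is over the edges that carry combs.

At $\nu=\nu^\circ$, increase $M$ until $\lambda$ first becomes nonnegative. This happens by $M=3N/2$. At that moment $\lambda=O(N^{-1/2})$ and $M\ge|\lambda_0|N/4$. For large $N$, a small adjustment of $\nu$ inside $J$ then makes $\lambda=0$.

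The full matrix $H$ is now positive semidefinite with a simple kernel. Zero is isolated, because $H$ differs by $O(1)$ from the matrix of the original core and disjoint cliques. Extend $w$ to the combs by minimization, and extend $\chi$ by zero. On a comb attached at $uv$, the norm of $w$ is $O((|w_u|+|w_v|)/\rho)$. So (13) still holds.

**The positive cell.** Use the two-sided version, with the mirror $u^+\leftrightarrow u^-$. On even vectors, $H\succeq(\rho/2)I$. By (13), $|w^2-\chi^2|=O(\sqrt N/\rho)$. Also $|H\chi^2-(\rho+\Delta)\chi^2|=O(\sqrt N)$. Hence

$$
\sum w^4=2N(1+O(1/\rho)),\qquad\langle w^2,H^{-1}w^2\rangle=2N\Big(\frac1{\rho+\Delta}+O(\rho^{-2})\Big).
$$

Since $a>1/\rho$ and $\rho+\Delta>2\rho$, formula (8) gives $\kappa>0$.

**The negative cell.** Take two copies of the tuned one-sided graph, exchanged by the mirror. By (13), one of the new edges $uv$ on the minus side has $w_uw_v>0$. Switch it with its mirror image $u'v'$, producing $uv'$ and $vu'$.

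On even vectors nothing changes. On odd vectors the entry for $uv$ changes sign, so the least eigenvalue on the core becomes negative, by $O(N^{-1/2})$. Lower $\nu$ slightly until it is zero again. The least even eigenvalue is then strictly positive, so we have a cell. Its kernel vector $w$ satisfies (13) on the first copy.

Sum the equations $Hw=0$ over the core of that copy. This gives

$$
(\rho+\Delta)\sum_{\rm core}y=\sum_{uv}(w_u-w_v)=2M(1+O(1/\rho))+O(N^{1/4}),
$$

where the middle sum is over the edges that leave this core at $u$. By (13) and Hölder's inequality, the sum of cubes over the first copy satisfies

$$
\sum w^3=3\sum_{\rm core}y+O(M/\rho^2)\ge M/\Delta .
$$

The last step uses $\rho^2\gg\Delta$.

Let $w'$ be the even vector that agrees with $w$ on the first copy. Only two edges join the copies, so $w'^{\top}Hw'=O(\sqrt N)$. By Cauchy–Schwarz,

$$
\langle w^2,H^{-1}w^2\rangle\ge\frac{\langle w^2,w'\rangle^2}{w'^{\top}Hw'}\ge cN^{3/2}.
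$$

Since $\sum w^4=O(N)$, we get $\kappa<0$ for large $N$. ∎

In each cell, the load $\nu$ is a simple root of a fixed finite eigenvalue problem, so it is computable in polynomial time. By Lemma 7 and exponential decay along the combs, so are the entries of $w$ and the number $\kappa$.

### 5.4 Wiring Without Weights

In each cell, choose a comb attached at an edge $e$ with $s_e(w)\ne0$. One exists by (13). Let $h_k$ be the value of $s(w)$ at the socket that carries its $k$th tooth. By (12), $2^{-Ck}\le|h_k|\le C$. The mirror comb supplies the opposite signs.

Along a tooth with base value $h$, the outgoing socket of the $\ell$th clique has $s=h\theta^\ell$. The upper socket of the next clique has $s=-\mu h\theta^\ell$. Here $\theta,\mu\in(0,1)$ are constants, and the variables $\tilde s$ vanish.

To install a *wire*, take unused teeth of cells $i$ and $j$, with base values $h$ and $h'$. We allow $i=j$, provided that the two teeth and their mirror images are all distinct. Delete the two teeth and join their sockets by a path of $\ell$ cliques. Do the same to their mirror images. When all wires are installed, cut the remaining infinite paths at distance $C\log(1/\varepsilon)$ from the cores, restoring the sockets there. The result is a finite simple $\Delta$-regular graph.

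Define $\tilde w_i$ by copying $w_i$. Along a wire, let it run the whole length as it did along the tooth. If both ends belong to cell $i$, add the two contributions.

Apart from an error below $\varepsilon^3$ at the cuts, $H\tilde w_i$ is supported at the far ends of wires. It has component $\mu h\theta^\ell$ on the last socket of the wire, and $h\theta^\ell$ on the receiving socket. The vector coming from the other end has values $-\mu h'$ and $h'$ there. So, for $\xi=\sum_id_i\tilde w_i$, a wire and its mirror image contribute

$$
2(1-\mu^2)\,hh'\,\theta^\ell\,d_id_j+O(\theta^{2\ell}|d|^2)
$$

to $\frac12\xi^{\top}H\xi$.

Now approximate each coefficient of $\varepsilon^2d^{\top}Sd$ greedily. Take fresh teeth with the right signs, and the shortest wire whose main contribution does not exceed the remaining error. The error shrinks by a factor of at most $1-\theta$. Stop when it is below $\eta\varepsilon^2/2$.

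The number of wires is polynomially bounded, independently of $\varepsilon$. Every wire has $\theta^\ell$ within a moderate factor of $\varepsilon^2$, and this factor is also independent of $\varepsilon$. Hence (9) holds for small $\varepsilon$, and the graph has polynomial size. Within distance $c\log(1/\varepsilon)$ of the cores, it coincides with the disjoint union of the cells.

### 5.5 From the Spectrum to the Energy

*Proof of Lemma 6.* Treat $t$ as a last variable $z_m$, with $c_m=-1$. Use a negative cell for $t$ and positive cells for the other variables. Put $\beta_i=(c_i/\kappa_i)^{1/4}$. Wire the cells with a close rational approximation $S$ to the matrix $(Q_{ij}/(\beta_i\beta_j))$. By taking the cores large, we may assume $n>2/r$; if necessary, add disjoint $\Delta$-regular complete networks with equal ties, on which $H\succ0$, and count them as cores without a kernel.

For $x=a\mathbf 1+\xi$, let $d_i$ be the coefficient of the orthogonal projection of $\xi$ on the restriction of $w_i$ to its core. Define $\pi(x)_i=d_i/(\varepsilon\beta_i)$. We eliminate all variables except $d$, in two stages.

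First, in the simple graph case, fix small complex values on the cores. On the other vertices write $H=H_{\rm cl}+P$, where $H_{\rm cl}$ belongs to the unswitched cliques. Their critical point equations read

$$
\xi=-H_{\rm cl}^{-1}\big(P\xi+f'(\xi)\big).
$$

In both $\ell^1$ and $\ell^\infty$, the norm of $H_{\rm cl}^{-1}$ is at most $2/(\rho-1)$ and that of $P$ is bounded by an absolute constant. So this map contracts by a factor $\frac12$ in both norms, on a sup-norm ball of constant radius.

Starting from zero, the $k$th iterate involves only cliques within $k$ steps of a core. For $k\le c\log(1/\varepsilon)$, it is the same as in the disjoint cells. The energy remaining on the cores is therefore a sum of fixed analytic functions, one per cell, plus an analytic error of size at most $\varepsilon^c$. This holds on a complex polydisc of constant radius. In the weighted case, the same statement follows directly from (2).

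Second, the Hessian of each of these fixed functions is positive definite on $\{d_i=0\}$. Cauchy's estimates bound the derivatives of the error. Another contraction, in the maximum norm over cells, gives a critical point $X(d)$ of $E$ on each fiber $\{d=\text{const}\}$. It is analytic on a polydisc of constant radius, and $\|X(d)-a\mathbf 1\|_\infty\le C\|d\|_\infty$. The two contractions compute $X(d)$ to any polynomial number of bits.

The same two eliminations show that $H\succeq cI$ on $\{d=0\}$. So $E$ is uniformly convex on the fibers, in a sup-norm ball of constant radius. For small $r$ and $x\in\mathcal B$, with $d=d(x)$, we obtain

$$
E(x)-E(X(d))\ge c|x-X(d)|^2,\qquad|\nabla E(x)|\ge c|x-X(d)| . \tag{14}
$$

Let $\mathcal E(d)=E(X(d))-E(a\mathbf 1)$. Then $\nabla E(X(d))=\sum_i\partial_i\mathcal E(d)\nabla d_i$, and the vectors $\nabla d_i$ have disjoint supports and constant norms. Since $\nabla E$ is Lipschitz, (14) yields

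$$
|\nabla E(x)|\ge c\,|\nabla\mathcal E(d)| . \tag{15}
$$

The mirror makes $\mathcal E$ even. Up to an analytic error of size $\varepsilon^c$, it is the sum of the functions $\kappa_id_i^4+O(d_i^6)$ of the separate cells. Its quadratic part is the minimum of $\frac12\xi^{\top}H\xi$ on the fiber. The fiber contains $\xi=\sum_id_i\tilde w_i$, and the minimum differs from the value there by $O(|H\xi|^2)$. So (9) determines the quadratic part. The rest of the error vanishes to fourth order. Cauchy's estimates now give

$$
\big|\partial_i\mathcal E(d)-4\kappa_id_i^3-2\varepsilon^2(Sd)_i\big|\le C\|d\|_\infty^5+\eta'\big(\varepsilon^2\|d\|_\infty+\|d\|_\infty^3\big), \tag{16}
$$

where $\eta'$ is as small as we wish once $\eta$ and $\varepsilon$ are small.

Consequently, on any prescribed ball of moderate radius in the variables $\pi$, the function $F(0)+\varepsilon^{-4}\mathcal E$ is within $\delta/2$ of $F$ in $C^1$. Together with (14), this gives (R1). Indeed, a profile as in its second clause is within $\sqrt\varepsilon$ of $a\mathbf 1$, whereas $n$ is polynomial in the input size and $\log(1/\varepsilon)$. Property (R2) follows from (15), because $\beta_m$ is a constant. Rounding $X(d)$ gives (R4).

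Finally, by (14) and (15), an equilibrium in $\mathcal B$ equals $X(d)$ for some $d$ with $\nabla\mathcal E(d)=0$. Apply (16) at a largest coordinate of $d$. For small $r$ and $\eta'$, it gives $\|d\|_\infty^2\le C\varepsilon^2(1+\|S\|_\infty)$. So $\pi(x)$ lies in a ball of moderate radius that is known before $\eta$ and $\varepsilon$ are chosen. We include this ball in the prescribed one, which proves (R3). ∎

## 6 Related Work

The results connect three lines of research.

**(1) Public goods on networks.** Specialized equilibria were studied by Bramoullé and Kranton [4]. Lowest-eigenvalue conditions for uniqueness, and the use of a potential, are developed in [5], with nonlinear extensions in [1, 17]. The perishable model, its Lambert best response and its symmetric equilibrium are from [18]. The uniqueness conditions in these works bound the slope of the best response uniformly. Theorem 3 uses the relation between the slope and the effort received. For best-shot games on directed networks, finding an equilibrium is PPAD-hard [16]. Convergence rates of best responses in the linear game are studied in [15].

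**(2) Computational phase transitions.** The model for our dichotomy is the hard-core threshold of Weitz [22] and Sly [21], which concerns approximate counting. Convergence of the hard-core recursion up to that threshold is proved in [6], and walk counts replace degrees in [20]. Our averaging along a Markov chain adapts the method behind the Friedland–Karlin inequalities [10]. The use of a finite cover by contracting maps to obtain exponential precision, as in Lemma 7, is due to Bezáková, Galanis, Goldberg and Štefankovič [3]. Alon and Wei [2] place extreme eigenvalues of regular graphs near prescribed values. Section 5 needs a whole matrix of such values, to exponential precision, and control of the quartic terms.

**(3) The complexity of predicting dynamics.** PSPACE-hardness is known for the equilibrium reached from a given state in congestion games [8], and for equilibria selected by following homotopy paths [12]. The curve in Lemma 5 is in the spirit of the latter. Šíma and Orponen [19] showed that symmetric continuous networks can simulate general computation when their weights are designed freely. Encoding gates by squared penalties is a standard device [9], and quartic polynomials serve as an intermediate problem in [13]. Theorem 4 differs from these results in that it holds for one fixed smooth game, begins exactly where uniqueness ends, and, in the stated range, needs no weights.

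## 7 Conclusion

For networks of bounded degree, a single shelf life separates two regimes of knowledge sharing. Up to $\tau_c$, the network forgets its initial state. Immediately above it, unless P = PSPACE, no polynomial-time method can predict whether identical, equally connected users will specialize.

This is a worst-case statement. The hard instances use starting profiles specified to polynomially many bits. The gap they produce separates some pair of users, and need not involve a fixed fraction of the population. For simple graphs, the proof does not cover small degrees or $T>\exp(\Delta^{1/6})$. Those ranges, and the effect of noise in the users' revisions, remain open.

## References

[1] N. Allouch. On the private provision of public goods on networks. *J. Econ. Theory* 157, 2015.

[2] N. Alon and F. Wei. The limit points of the top and bottom eigenvalues of regular graphs. arXiv preprint, 2023.

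[3] I. Bezáková, A. Galanis, L. A. Goldberg and D. Štefankovič. Inapproximability of the independent set polynomial in the complex plane. *STOC*, 2018.

[4] Y. Bramoullé and R. Kranton. Public goods in networks. *J. Econ. Theory* 135, 2007.

[5] Y. Bramoullé, R. Kranton and M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.* 104, 2014.

[6] C. Efthymiou, T. P. Hayes, D. Štefankovič, E. Vigoda and Y. Yin. Convergence of MCMC and loopy BP in the tree uniqueness region for the hard-core model. arXiv:1604.01422.

[7] D. Eppstein. The complexity of iterated reversible computation. arXiv:2112.11607.

[8] A. Fabrikant, C. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.

[9] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

[10] S. Friedland and S. Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Math. J.* 42, 1975.

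[11] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[12] P. W. Goldberg, C. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *FOCS*, 2011.

[13] C. Kroer, R. Mehta and T. Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556.

[14] K.-J. Lange, P. McKenzie and A. Tapp. Reversible space equals deterministic space. *J. Comput. Syst. Sci.* 60, 2000.

[15] W. Misiak and M. Dziubiński. Convergence rates of random-order best-response dynamics in public good games on networks. arXiv:2602.15986.

[16] C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.

[17] F. Parise and A. Ozdaglar. A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. *Games Econ. Behav.* 114, 2019.

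[18] A. Ramachandran and A. Chaintreau. Who contributes to the knowledge sharing economy? arXiv:1508.06911.

[19] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation* 15, 2003.

[20] A. Sinclair, P. Srivastava, D. Štefankovič and Y. Yin. Spatial mixing and the connective constant: optimal bounds. *Probab. Theory Relat. Fields* 168, 2017.

[21] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[22] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
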